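\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathbb P}

\begin{document}
\begin{frontmatter}
\title{A sharp, discontinuous threshold for ancestral parsimony on Yule trees with three or four states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much faster than substitution must speciation be if maximum parsimony is to retain information about the root state of a large tree? For two-state characters on Yule trees, Gascuel and Steel showed that the critical ratio is six, and they conjectured that a critical ratio also exists for more states. In this paper, we prove that it does for the symmetric three-state model and for the Jukes--Cantor model of DNA. In both cases the ratio is an algebraic number between $3.5$ and $4.75$. In contrast to the two-state case, the transition is discontinuous: parsimony still beats guessing at the critical ratio, and its limiting accuracy then drops to that of a random guess. We also give an accuracy bound that holds for any number of states.
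\end{abstract}
\end{frontmatter}

\section{Introduction}

As a phylogeny grows, substitutions erase the state that was present at its root, while speciation keeps producing new copies of whatever remains. Which process prevails depends on the ratio of the speciation rate $\lambda$ to the substitution rate $\mu$, and also on the method of inference. For maximum parsimony (MP) on a Yule tree with two symmetric states, Gascuel and Steel (\cite{gas}, Theorem 2.3) showed that the accuracy tends to $\frac12$ if $\lambda<6\mu$. Otherwise it tends to $\frac12(1+\sqrt{(1-6\rho)(1-2\rho)})$, where $\rho=\mu/\lambda$. They conjectured that the $r$-state symmetric model has a critical ratio as well (\cite{gas}, Conjecture 2.4).

The two-state theory has since been developed further. The threshold for MP on complete binary trees was established in \cite{zha}, and Roch and Wang \cite{roc} gave a sufficient condition for general edge lengths. On Yule trees, majority rule has the optimal ratio of four \cite{gas2,mos}. For more states, there are bounds and inequalities on fixed trees \cite{her,her2,ste}, and recursions that have been explored numerically \cite{yan}. We know of no earlier proof that MP has a critical ratio on Yule trees for any $r>2$.

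Two difficulties arise. The differential equations have dimension $2r-2$, so the planar methods of \cite{gas} are unavailable. Also, since MP is not an optimal estimator, there is no general reason why extra noise should make it less accurate. We handle both by means of a partial order on distributions of Fitch sets. The equations need not preserve this order everywhere, but the solution of interest can be compared with every solution that lies in a limit set.

We first state the main theorem and reduce it to four lemmas. We prove these for three states and then for four, and we finish with bounds for arbitrary $r$.

\subsection{Preliminaries}

Grow a Yule tree from one lineage for time $t$. A character with states $0,\dots,r-1$ starts in state $0$ and, at total rate $\mu>0$, changes to a uniformly chosen different state. We scale time so that $\lambda=1$, and write $\theta=\rho/(r-1)$ for the rate of each particular substitution.

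The set $F$ of most parsimonious root states is given by Fitch's recursion \cite{fit}. Each leaf carries the singleton of its state. Each branch point carries the intersection of the two sets below it, or their union if they are disjoint. MP selects a uniform element of $F$, and $P_t$ is the probability that it selects $0$.

By symmetry, $\PP(F=A)$ has a common value $a_k$ on the $k$-sets that contain $0$, and a common value $b_k$ on the other $k$-sets. Write $p=p(t)$ for this distribution, and put
\[
X_k=a_k-b_k,\qquad s_k=\frac{ka_k+(r-k)b_k}{r}\qquad(1\le k<r).
\]
Let $p*p$ be the law of the set that Fitch's rule forms from two independent samples of $p$. Conditioning on the first event on the root lineage, as in \cite{gas}, gives
\begin{equation}\label{ode}
a_k'=(p*p)(A)-a_k-(r-k)\theta X_k,\qquad b_k'=(p*p)(B)-b_k+k\theta X_k,
\end{equation}
where $|A|=|B|=k$, $0\in A$ and $0\notin B$. Initially $a_1=1$. If $L$ is an affine function of $p$, then $L'$, or $L'_\theta(p)$, denotes its derivative under (\ref{ode}). Let
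\[
G_j=\PP(0\in F,\ F\cap\{1,\dots,j\}=\emptyset),\quad z=1-G_0,\quad Y=\PP(0\notin F,\ 1\in F).
\]
Breaking ties by a random ordering of the states gives the first equality below, and substituting $a_k=s_k+(r-k)X_k/r$ gives the second:
\begin{equation}\label{acc}
P_t=\frac1r\sum_{j=0}^{r-1}G_j=\frac1r+\frac1r\sum_{k=1}^{r-1}\binom{r-1}{k}X_k .
\end{equation}

Let $\omega(\theta)$ be the set of limit points of $p(t)$ as $t\to\infty$. It is compact, non-empty and invariant in both time directions. Consequently,
\begin{equation}\label{ext}
L'_\theta(p)=0\ \text{ whenever $p$ minimizes or maximizes $L$ over $\omega(\theta)$.}
\end{equation}
We also use a form of the classical invariance and comparison principles of Nagumo and Kamke (see \cite{smi} for background).

\begin{lemma}\label{bar}
Let $C$ be a compact polytope. For $i=1,\dots,m$, let $\ell_i$ be affine and $\varphi_i$ Lipschitz on $C$, with $\varphi_i\ge0$ on the face
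\[
C_i=\{x\in C:\ \ell_i(x)=0,\ \ell_j(x)\ge0\text{ for all }j\}.
\]
Suppose that a $C^1$ curve $x(t)$ in $C$ satisfies $\frac{d}{dt}\ell_i(x(t))\ge\varphi_i(x(t))$ for all $i$. If all the $\ell_i(x(t))$ are non-negative initially, then they remain so.
\end{lemma}
\begin{proof}
Let $N=\max(0,-\ell_1,\dots,-\ell_m)$, and consider the points of $C$ where $N=-\ell_i$. By Hoffman's bound \cite{hof}, the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. So, if $C_i\ne\emptyset$, then $\varphi_i\ge-cN$ at these points for some constant $c$. If $C_i=\emptyset$ the same holds, since $N$ is then bounded away from zero at these points. Thus $\frac d{dt}N(x(t))\le cN(x(t))$ almost everywhere, and Gronwall's inequality applies.
\end{proof}

\section{The critical ratio for MP root estimation on Yule trees}

\begin{theorem}\label{main}
Let $r\in\{3,4\}$. There is a constant $\pi_r>1/r$ and an algebraic number $c_r$, with
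\[
\tfrac72\le c_3\le\tfrac{19}4,\qquad \tfrac72\le c_4\le\tfrac{13}3,
\]
for which the following hold.
\begin{itemize}
\item[(i)] If $\lambda\ge c_r\mu$, then $P_t\ge\pi_r$ for all $t\ge0$. If $\lambda=c_r\mu$, then $P_t\to\pi_r$.
\item[(ii)] If $\lambda<c_r\mu$, then $P_t\to1/r$.
\item[(iii)] For all $\rho$ when $r=3$, and for $\rho\ge\frac3{13}$ when $r=4$, the limit of $P_t$ exists, equals $\inf_tP_t$, and is non-increasing in $\rho$.
\end{itemize}
\end{theorem}

The proof uses the following coordinates on the set of distributions:
\[
\LL=\{G_0,G_1,G_2,-Y\}\ \ (r=3),\qquad \LL=\{G_0,G_1,G_2,G_3,-Y,-R\}\ \ (r=4),
\]
where $R=3b_1+6b_2+2b_3$. Write $p\succeq\tilde p$ if $L(p)\ge L(\tilde p)$ for all $L\in\LL$. This is a partial order with greatest element $p(0)$, and by (\ref{acc}) the accuracy is increasing with respect to it. By (\ref{ode}),
\begin{equation}\label{mon}
L'_\theta(p)\ \text{ is non-increasing in $\theta$ if $L\in\LL$ and all $X_k\ge0$.}
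\end{equation}
We shall see that the vector $X=(X_k)$ satisfies
\begin{equation}\label{sig}
X'=M(p)X-(1+r\theta)X,
\end{equation}
where $M(p)$ is a non-negative matrix that is linear in $p$. Hence $X\ge0$ at all times (for inequalities of this type on fixed trees, see \cite{her,her2}). Set
\[
\begin{array}{llll}
r=3:&\theta_0=2/19,&\theta_1=1/7,&I=(0,\theta_1];\\
r=4:&\theta_0=1/13,&\theta_1=2/21,&I=[\theta_0,\theta_1].
\end{array}
\]
In the next two sections we define a polytope $\Omega$, on which $X_1\ge X_k\ge0$ for all $k$, and polytopes $\A_\eta\subseteq\Omega$ for $\eta\in I$. The latter shrink as $\eta$ grows, and are given by non-strict linear inequalities in $(p,\eta)$ with rational coefficients. They have the following properties.

\begin{lemma}\label{inv}
If $\theta\le1/r$, then $p(t)\in\Omega$ for all $t$. If also $\theta>1/7$, then $X\to0$.
\end{lemma}

\begin{lemma}\label{lim}
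If $\eta\in I$ and $\eta\le\theta\le1/7$, then $\omega(\theta)\subseteq\A_\eta$.
\end{lemma}

\begin{lemma}\label{cmp}
Let $\theta\le\eta\in I$. Let $\tilde p(t)$ be a $C^1$ curve in $\A_\eta$ with $\frac d{dt}L(\tilde p)\le L'_\eta(\tilde p)$ for all $L\in\LL$. Then the solution at rate $\theta$ satisfies $p(t)\succeq\tilde p(t)$ for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{equ}
\begin{itemize}
\item[(a)] Some $p^\sharp\in\A_{\theta_0}$ has $X_1>0$ and $L'_{\theta_0}(p^\sharp)\ge0$ for all $L\in\LL$.
\item[(b)] If $p\in\Omega$ is an equilibrium with $X=0$, then the spectral radius of $M(p)$ is less than $1+r\theta_0$.
\item[(c)] If $r=4$ and $\omega(\theta_1)$ is a single point, then $X=0$ at that point.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Write $p^\theta(t)$ for the solution at rate $\theta$. Let $\theta\in I$ and $\theta\le\hat\theta\le1/7$. Each point of $\omega(\hat\theta)$ is the value, at any prescribed time, of a solution at rate $\hat\theta$ that stays in $\omega(\hat\theta)$. So Lemmas \ref{lim} and \ref{cmp}, with (\ref{mon}), give
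\begin{equation}\label{dom}
p^\theta(t)\succeq x\quad\text{for all $t\ge0$ and all }x\in\omega(\hat\theta).
\end{equation}
Taking $\hat\theta=\theta$, we see that any two points of $\omega(\theta)$ dominate each other. Thus $\omega(\theta)$ is a single equilibrium $p^*(\theta)$. By (\ref{dom}), its accuracy $\pi(\theta)$ equals $\inf_tP_t$ and is non-increasing on $I$.

Next, $P_t\to1/r$ for every $\theta>\theta_1$. For $\theta>1/7$ this follows from Lemma~\ref{inv} and Proposition \ref{all}(ii) below. For $r=4$ and $\theta_1<\theta\le1/7$, (\ref{dom}) and Lemma \ref{equ}(c) give $\limsup P_t\le\pi(\theta_1)=1/4$. This proves (iii).

Applying Lemma \ref{cmp} to the constant curve $p^\sharp$ gives $\pi(\theta_0)>1/r$. Define
\[
\theta_c=\sup\{\theta\in I:\pi(\theta)>1/r\}\in[\theta_0,\theta_1],\qquad c_r=\frac1{(r-1)\theta_c},\qquad\pi_r=\pi(\theta_c).
\]
Part (ii) and the bounds on $c_r$ follow. Part (i) follows by applying Lemma~\ref{cmp} to the constant curve $p^*(\theta_c)$.

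We now show that $\pi_r>1/r$. Choose $\theta^{(n)}\in[\theta_0,\theta_c]$ tending to $\theta_c$ with $\pi(\theta^{(n)})>1/r$. Along a subsequence, $p^*(\theta^{(n)})$ converges to an equilibrium $x\in\A_{\theta_c}$ at rate $\theta_c$. By (\ref{sig}), $1+r\theta^{(n)}$ is an eigenvalue of $M(p^*(\theta^{(n)}))$, so $1+r\theta_c$ is an eigenvalue of $M(x)$. By Lemma \ref{equ}(b), $X\ne0$ at $x$. Since $p^{\theta_c}(t)\succeq x$ by Lemma \ref{cmp}, we obtain $\pi_r>1/r$.

Finally, by Lemma \ref{cmp} again, $\theta_c$ is the largest $\theta\in I$ for which (\ref{ode}) has an equilibrium in $\A_\theta$ with $X_1>0$. It is therefore algebraic, by the Tarski--Seidenberg theorem.
\end{proof}

\section{Case I: Three states}\label{three}

Here $a_1+2a_2+a_3+2b_1+b_2=1$, $G_1=a_1+a_2$, $G_2=a_1$, $Y=b_1+b_2$, and
\begin{align*}
a_1'&=a_1^2+2a_1(2a_2+a_3)+2a_2^2-a_1-2\theta X_1,\\
a_2'&=a_2^2+2a_2a_3+2a_1b_1-a_2-\theta X_2,\\
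a_3'&=a_3^2+2a_1b_2+4a_2b_1-a_3,\\
b_1'&=b_1^2+2b_1(a_2+a_3+b_2)+2a_2b_2-b_1+\theta X_1,\\
b_2'&=b_2^2+2a_3b_2+2b_1^2-b_2+2\theta X_2.
\end{align*}
Thus (\ref{sig}) holds with
\[
M=\begin{pmatrix}a_1+b_1+4a_2+2a_3&2(a_2+b_1)\\2b_1&a_2+b_2+2a_3\end{pmatrix},
\]
and eliminating $a_3$ gives
\begin{equation}\label{b13}
b_1'=b_1(1-5b_1)+(\theta-2b_1)X_1-2a_2(b_1-b_2).
\end{equation}
Define
\begin{align*}
\Omega&=\{p:\ X_1\ge2X_2\ge0,\ \ a_3\le\tfrac17,\ \ s_1\ge\tfrac2{11},\ \ b_2\le b_1\le\tfrac15\},\\
\A_\eta&=\{p\in\Omega:\ b_1\ge\eta/2,\ \ a_2\ge\eta/2,\ \ Y\ge\eta\}.
\end{align*}

\begin{proof}[Proof of Lemma \ref{inv} for $r=3$]
By Lemma \ref{bar}, it suffices to check the faces of $\Omega$.
\begin{itemize}
\item If $X_2=0$, then $X_2'=2b_1X_1\ge0$.
\item If $X_1=2X_2$, then $(X_1-2X_2)'=X_1(a_1-2b_1+4a_2-b_2)\ge X_1(1-4b_1-a_3)\ge0$.
\item If $a_3=\frac17$, then $2a_1b_2+4a_2b_1=6s_1s_2-\frac43X_1X_2\le(1-a_3)^2/6$, so $a_3'\le0$.
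\item We have $s_1'=s_1(1-\frac{11}2s_1)+\frac12(s_1-2s_2)^2+\frac29(X_1^2+2X_1X_2-X_2^2)$, which is non-negative if $s_1=\frac2{11}$.
\item If $b_1=b_2$, then $(b_1-b_2)'=4a_2b_1+\theta(X_1-2X_2)\ge0$.
\item If $b_1=\frac15$, then $b_1'\le0$ by (\ref{b13}).
\end{itemize}
For the last assertion, $\Delta=X_1+X_2$ satisfies $\Delta'\le(a_2+a_3+b_1-3\theta)\Delta$, and $a_2+a_3+b_1=(1+2a_3+X_2-X_1)/3\le\frac37$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lim} for $r=3$]
We use (\ref{ext}) four times, in each case working on $\omega(\theta)$.

If $b_1\le4\theta/7$, then (\ref{b13}) and $2a_2\le1-3s_1$ give
\[
b_1'\ge3s_1(\theta-b_1)-b_1(3\theta-b_1)\ge\tfrac{18}{77}\theta-\tfrac{68}{49}\theta^2>0.
\]
Hence $b_1>4\theta/7$ throughout $\omega(\theta)$. If $a_2\le\theta/2$, then
\begin{align*}
a_2'&=a_2(1-\theta-3a_2)+2a_1(b_1-a_2)-4a_2b_1+(\theta-2a_2)b_2\\
&\ge a_2(1-\theta-\tfrac{15}2a_2)+2(b_1-\tfrac32a_2)^2>0.
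\end{align*}
Hence $a_2>\theta/2$. Now let $m=2a_2+a_3=1-a_1-z$, and note that $a_1$ and $z$ are both at least $8\theta/7$. If $m\le3\theta/2$, then, as $4a_2b_1\ge2\theta X_2$,
\[
m'\ge\tfrac12m^2-m+2a_1z\ge\tfrac12m^2-m+\tfrac{16}7\theta(1-m-\tfrac87\theta)\ge\theta(\tfrac{11}{14}-5\theta)>0.
\]
Hence $m>3\theta/2$. Lastly, if $Y\le\theta$, then, as $b_1\ge Y/2$,
\begin{align*}
Y'&=Y(Y+2a_2+2a_3-1)+2b_1^2+\theta(X_1+2X_2)\\
&\ge Y(m-2Y)+2b_1^2\ge Y(m-\tfrac32Y)>0.
\end{align*}
Hence $Y>\theta$.
\end{proof}

The following notation is used for both values of $r$. Given $p\succeq\tilde p$, tildes denote values at $\tilde p$ and bars denote values at $(p+\tilde p)/2$. Put
\[
g_j=G_j-\tilde G_j\ge0,\qquad y=\tilde Y-Y\ge0 .
\]
For $L\in\LL$, let $D_L$ denote $L'_\theta(p)-L'_\theta(\tilde p)$ \emph{on the face where $L(p)=L(\tilde p)$}. In computing $D_L$, we split each product of an $a$-variable and a $b$-variable as $ab-\tilde a\tilde b=(a-\tilde a)b+\tilde a(b-\tilde b)$.

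\begin{proof}[Proof of Lemma \ref{cmp} for $r=3$]
By (\ref{mon}) and Lemma \ref{bar}, with $C=\Omega\times\A_\theta$, it suffices to show that each $D_L\ge0$. Expansion gives
\begin{align*}
D_{G_0}&=(4b_1-2\theta)g_1+2b_2g_2+(4\tilde a_2-2\theta)y,\\
D_{G_1}&=(2\tilde a_2-\theta)g_0+(2b_1-\theta)g_2+2\tilde a_1y,\\
D_{G_2}&=2(a_1-\theta)g_0+4\bar a_2g_1+2\theta y,\\
D_{-Y}&=(2\bar b_1-2\bar b_2+\theta)g_0+2(Y-\theta)g_1+\theta g_2 .
\end{align*}
The last two are clearly non-negative. On the first face, $b_1=\tilde b_1+y\ge\theta/2$. On the second, $2b_1\ge Y\ge\theta-y$ and $g_2\le\tilde a_2\le\frac5{22}<2\tilde a_1$, so $D_{G_1}\ge y(2\tilde a_1-g_2)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{equ} for $r=3$]
For (a), take
\[
(a_1,a_2,a_3;b_1,b_2)=(0.244,\,0.116,\,0.1298;\ 0.1551,\,0.084).
\]
At $\theta=2/19$, the derivatives of $G_0,G_1,G_2,-Y$ exceed $7,18,29,18$ times $10^{-5}$, respectively.

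For (b), the equilibrium equations with $X=0$ are
\[
s_1-5s_1^2-2s_1s_2+2s_2^2=0,\qquad s_2-5s_2^2-6s_1s_2+2s_1^2=0.
\]
So $x=s_2/s_1$ satisfies $2x^3+3x^2+x=2$, and $s_1=1/(5+2x-2x^2)$. Hence $0.583<x<0.584$, and $M$ is entrywise at most $\left(\begin{smallmatrix}1.059&0.578\\0.365&0.482\end{smallmatrix}\right)$. This matrix multiplies each entry of $(1,0.44)^T$ by less than $1.314$, and $1.314<1+3\theta_0$.
\end{proof}

\section{Case II: Four states (the Jukes--Cantor model)}\label{four}

Here $a_1+3a_2+3a_3+a_4+3b_1+3b_2+b_3=1$. With $u=a_2+2a_3+a_4$,
\begin{align*}
a_1'&=a_1^2+2a_1(3a_2+3a_3+a_4)+6a_2(a_2+a_3)-a_1-3\theta X_1,\\
a_2'&=a_2^2+2a_2(2a_3+a_4)+2a_3^2+2a_1b_1-a_2-2\theta X_2,\\
a_3'&=a_3^2+2a_3a_4+2a_1b_2+4a_2b_1-a_3-\theta X_3,\\
a_4'&=a_4^2+2a_1b_3+6a_2b_2+6a_3b_1-a_4,\\
b_1'&=b_1^2+2b_1(u+2b_2+b_3)+2b_2(2a_2+2a_3+b_2)+2a_2b_3-b_1+\theta X_1,\\
b_2'&=b_2^2+2b_2(a_3+a_4+b_3)+2a_3b_3+2b_1^2-b_2+2\theta X_2,\\
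b_3'&=b_3^2+2a_4b_3+6b_1b_2-b_3+3\theta X_3 .
\end{align*}
Equation (\ref{sig}) holds with
\[
M=\begin{pmatrix}e_0+2e_1+e_2&2(e_0+e_1)&e_0\\2b_1&e_1+e_2&e_1\\2b_2&4b_1&e_2\end{pmatrix},\qquad e_j=a_{j+1}+b_{j+1}+2a_{j+2},
\]
and eliminating $a_4$ gives
\begin{equation}\label{b14}
b_1'=b_1(1-7b_1)+(\theta-2b_1)X_1-2(b_1-b_2)(2a_2+a_3+b_2)+2a_3b_2+2a_2b_3 .
\end{equation}
We have $G_1=a_1+2a_2+a_3$, $G_2=a_1+a_2$, $G_3=a_1$ and $Y=b_1+2b_2+b_3$. Let $\Omega$ be defined by
\begin{gather*}
X_1\ge2X_2\ge0,\qquad X_1\ge3X_3\ge0,\qquad s_1\ge\tfrac2{17},\qquad s_3\le\tfrac1{16},\\
a_2,a_4,b_1\le\tfrac17,\qquad b_2\le\tfrac1{13},\qquad b_2,b_3\le b_1 .
\end{gather*}
Put $W=b_1+2b_2=(R-2b_3)/3$ and $Z=a_2+2a_3+2b_2-b_1$, and let
\[
\A_\eta=\{p\in\Omega:\ \ b_1,a_2\ge\eta/2,\ \ W,Z\ge\eta,\ \ Y\ge3\eta/2,\ \ G_1\le\tfrac12\}.
\]
Lemma \ref{inv} and Lemma \ref{equ}(b,c) are proved in the Appendix. On $\Omega$ we have $2a_2+a_3+b_2\le\frac17+\frac3{17}<\frac13$, so (\ref{b14}) shows that
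\begin{equation}\label{up}
b_1'>0\quad\text{whenever}\quad b_1\le\min(\theta/2,\,1/21).
\end{equation}

\subsection{Comparing solutions}

Let $K=(z+R)/3$, so that $b_1=z-K$ and $2b_1+b_2=z-Y$. Then
\begin{align*}
G_0'&=G_0^2-G_0+6b_1G_1+6b_2G_2+2b_3G_3-3\theta(G_1-Y),\\
G_1'&=G_1(2G_0-G_1-1)+4b_1G_2+2b_2G_3-\theta(G_1+2G_2+Y-2K),\\
G_2'&=G_2(2G_0-G_2-1)+2(a_2+a_3)^2+2b_1G_3-\theta(2G_2+G_3+2Y-K-z),\\
G_3'&=G_3(2G_0-G_3-1)+6a_2(a_2+a_3)-3\theta(G_3-b_1),\\
Y'&=Y(Y+2u-1)+4b_1^2+6b_1b_2+\theta(X_1+4X_2+3X_3),
\end{align*}
and $R'=3Y'-b_3'$. Put $h=\tilde R-R\ge0$ and $\kappa=\tilde K-K=(g_0+h)/3$. We have
\[
\tilde b_1-b_1=\tfrac13(2g_0-h),\qquad\tilde b_2-b_2=\tfrac13(2h-g_0)-y,\qquad\tilde b_3-b_3=3y-h .
\]
Expansion now gives the following identities, valid for any distributions $p\succeq\tilde p$ on the relevant face:
\begin{equation}\label{faces}
\begin{aligned}
D_{G_0}&=(6b_1-3\theta)g_1+6b_2g_2+2b_3g_3+(6\tilde a_2-3\theta)y+6\tilde a_3\kappa,\\
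D_{G_1}&=2\tilde a_3g_0+(4b_1-2\theta)g_2+2b_2g_3+(2\tilde a_1+\theta)y+(4\tilde a_2-2\theta)\kappa,\\
D_{G_2}&=(2\tilde a_2-\theta)g_0+4(\bar a_2+\bar a_3)g_1+(2b_1-\theta)g_3+2\theta y+(2\tilde a_1-\theta)\kappa,\\
D_{G_3}&=2(\tilde a_1-\theta)g_0+6\bar a_2g_1+6\bar a_3g_2+\theta h,\\
D_{-Y}&=(2Y-3\theta)g_1+2\theta g_2+\tfrac23(2\bar b_1-3\bar b_3+\theta)g_0+\tfrac23(2\bar b_1-3\bar b_2+\theta)h,\\
D_{-R}&=6(W-\theta)g_1+6b_3g_2+(3\theta-2b_3)g_3+(6\bar b_1-4\bar b_2-4\bar b_3+2\theta)g_0\\
&\qquad+6(\tilde a_2+2\tilde a_3+2\tilde b_2-b_1+y-\theta)y .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma \ref{cmp} for $r=4$]
We first control an initial period. Recall that $\theta\le2/21$. As long as $a_1\ge\frac12$, we have $G_0'\ge z(2a_1-G_0)-3\theta\ge-\frac27$. So $z\le2t/7$, and
\[
a_1'\ge a_1(1-a_1-2z-3\theta)\ge a_1\big(1-a_1-\tfrac27(1+2t)\big).
\]
When $a_1=1-0.345t$, the right side exceeds $-0.34$. Therefore $a_1\ge1-0.345t>0.56$ on $[0,\frac54]$. Since $b_1'\ge\theta a_1-\frac{23}{21}b_1$,
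\[
b_1(\tfrac54)\ge\theta\int_0^{5/4}e^{-\frac{23}{21}(\frac54-t)}(1-0.345t)\,dt>0.501\,\theta .
\]
By (\ref{up}), $b_1\ge\theta/2$ for all $t\ge\frac54$.

Apply Lemma \ref{bar} with $\ell_L=L(p)-L(\tilde p)$ and $\varphi_L=L'_\theta(p)-L'_\eta(\tilde p)$. For $C$, take the part of $\Omega\times\A_\eta$ where $a_1\ge0.56$ when $t\le\frac54$, and the part where $b_1\ge\theta/2$ afterwards. By (\ref{mon}), it suffices to show that $D_L\ge0$ at either one of the rates $\theta$ and $\eta$.

For the $G_j$ we use rate $\theta$. All the coefficients in (\ref{faces}) are then non-negative provided $b_1\ge\theta/2$. During the initial period, the faces of $G_1,G_2,G_3$ are empty because $\tilde G_1\le\frac12$, and on the face of $G_0$ we have $b_1=\tilde b_1+\kappa\ge\theta/2$.

For $-Y$ and $-R$ we use rate $\eta\ge\frac1{13}$. Both points satisfy $b_2,b_3\le\min(b_1,\eta)$. On the face of $-Y$ we have $2Y\ge3\eta$. On the face of $-R$ we have $W=\tilde W+2y\ge\eta$ and $b_1\le\tilde b_1$, so the coefficient of $y$ is at least $6(\tilde Z-\eta)$. Again all the coefficients are non-negative.
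\end{proof}

\subsection{Locating the limit set}

\begin{proof}[Proof of Lemma \ref{lim} for $r=4$]
Let $\frac1{13}\le\theta\le\frac17$. We may take $\eta=\min(\theta,\frac2{21})$. Write $\omega=\omega(\theta)$.

\emph{Step 1: $b_1,a_2\ge\eta/2$ on $\omega$.} The first bound follows from (\ref{ext}) and (\ref{up}). Eliminating $a_4$ gives
\begin{align*}
a_2'={}&a_2-5a_2^2+[2a_3^2-2a_2(a_3+b_3)]\\&+[2a_1(b_1-a_2)-6a_2b_1]-[6a_2b_2+2\theta X_2].
\end{align*}
Suppose that $a_2<\eta/2$. The first bracket is at least $-2a_2^2$, the second is at least $2(b_1-2a_2)^2-8a_2^2$, and the third is at most $\frac27a_2$. So $a_2'\ge a_2(\frac57-15a_2)+2(b_1-2a_2)^2>0$, and (\ref{ext}) gives the second bound.

\emph{Step 2: upper bounds in the order.} We use a sweeping argument along the polygon with vertices $(a_1,a_2,a_3,a_4;b_1,b_2,b_3)$ given by
\begin{align*}
q_0&=\tfrac1{26}(23,0,0,0;\,1,0,0),&q_1&=\tfrac1{1000}(490,64,29,22;\,54,13,8),\\
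q_2&=\tfrac1{1000}(325,66,39,40;\,76,25,17),&q_3&=\tfrac1{1000}(212,61,44,52;\,96,35,28).
\end{align*}
Assign the rate $\sigma=\frac1{13}$ to the first two segments and $\sigma=\frac1{11}$ to the third. We claim that $q_2$ dominates every point of $\omega$, and that $q_3$ does so if $\theta\ge\frac1{11}$.

By Step 1, $q_0$ dominates $\omega$. If the claim fails, then some point $p$, on a segment with $\sigma\le\theta$, dominates $\omega$ and has $L(p)=L(\tilde p)$ for some $L\in\LL$ and $\tilde p\in\omega$. By (\ref{ext}) and (\ref{mon}), $L'_\sigma(\tilde p)\ge L'_\theta(\tilde p)=0$. Taking $D_L$ at rate $\sigma$, we obtain
\begin{equation}\label{touch}
-L'_\sigma(p)\le-D_L .
\end{equation}
At $p=(1-\tau)q_i+\tau q_{i+1}$, the left side is a quadratic $B_0(1-\tau)^2+2B_1\tau(1-\tau)+B_2\tau^2$. Its coefficients are rational numbers, found by substitution and listed in Table \ref{tab}.

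\begin{table}[ht]
\centering
\caption{The coefficients of $-L'_\sigma$ on each segment, multiplied by $10^4$ and rounded down.}\label{tab}
\begin{tabular}{llrrrrrr}
Segment&&$G_0$&$G_1$&$G_2$&$G_3$&$-Y$&$-R$\\\hline
$q_0q_1$&$B_0$&931&1612&2292&2973&340&1020\\
&$B_1$&406&730&1048&1355&150&453\\
&$B_2$&336&275&227&198&150&436\\\hline
$q_1q_2$&$B_0$&336&275&227&198&150&436\\
&$B_1$&72&120&149&169&27&79\\
&$B_2$&31&41&44&45&14&31\\\hline
$q_2q_3$&$B_0$&179&171&160&149&81&223\\
&$B_1$&57&107&132&148&19&56\\
&$B_2$&70&60&50&46&30&88\\\hline
\end{tabular}
\end{table}

To bound the right side of (\ref{touch}), note that $b_1\ge\sigma/2$ and $b_3\le b_2\le\min(b_1,\sigma)$ on the polygon, while $\tilde a_2\ge\sigma/2$ and $\tilde a_1\ge\sigma$. So every $D_{G_j}\ge0$. Since $g_1-g_2\le a_2+a_3-\sigma/2$ and $2Y\ge\sigma$,
\[
-D_{-Y}\le(3\sigma-2Y)^+(a_2+a_3-\sigma/2)^+ .
\]
On the three segments this is at most $0.009$, $0.004(1-\tau)$ and $0$, respectively.

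On the face of $-R$ we have $g_1-g_3\le2a_2+a_3-\sigma$ and $6W-3\sigma-2b_3\ge0$. Also $\tilde a_3\ge\tilde b_3=b_3+3y$, so the last term of $D_{-R}$ is at least $6y(7y-\sigma/2-b_1+2b_3)$. Hence
\[
-D_{-R}\le6(\sigma-W)^+(2a_2+a_3-\sigma)^++\tfrac3{14}(\sigma/2+b_1-2b_3)^2 .
\]
This is at most $0.021$ on the first segment and $0.002$ on the others. In every case Table \ref{tab} contradicts (\ref{touch}), which proves the claim.

In particular, on $\omega$ we have $a_1\le0.325$, $G_1\le0.496$, $Y\ge0.143>3\eta/2$ and $R\ge0.412$. It follows that $W\ge(0.412-\frac18)/3>\eta$. If $\theta\ge\frac1{11}$, then also $a_1\le0.212$ and $R\ge0.554$. So, in either case,
\begin{equation}\label{Rbd}
\tfrac23R\ge3\eta+\tfrac53(\theta-\eta).
\end{equation}

\emph{Step 3: $Z\ge\eta$ on $\omega$.} Let $T=(a_2+2a_3)^2+5b_1^2+6a_2b_1-4a_3b_1$. Then
\[
Z'=T-4a_2(b_2+b_3)+2WX_1-(1-2a_4-2b_3)Z-\theta(X_1-2X_2+2X_3).
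\]
Suppose that $Z\le\eta$. We use $X_1-2X_2+2X_3\le\frac53X_1$, Inequality (\ref{Rbd}), and the identity $2(X_1+X_2-X_3+a_4)=2-12b_1-4Z$. These give $Z'\ge U-\frac43b_3X_1$, where
\[
U=T-4a_2(b_2+b_3)+2\eta b_3+\eta(1-12b_1-4\eta).
\]
As $a_2\ge\eta/2$, replacing $b_3$ by $a_3$ does not increase $U$. Since $2(a_3+b_2)\le\eta+b_1-a_2$, this yields
\[
U\ge T-2a_2(\eta+b_1-a_2)+2\eta a_3+\eta(1-12b_1-4\eta).
\]
The right side is increasing in $a_2$ for $a_2\ge\eta/2$. Setting $a_2=\eta/2$ gives
\[
U\ge\eta-\tfrac{37}4\eta^2+4(b_1-\eta)^2+(2a_3+\eta-b_1)^2\ge\eta-\tfrac{37}4\eta^2+\tfrac{16}5b_3^2 .
\]
Now use $X_1\le a_1-b_3$ and minimize over $b_3$:
\[
Z'\ge\eta-\tfrac{37}4\eta^2-\tfrac5{51}a_1^2\ge0.0113-0.0104>0 .
\]
By (\ref{ext}), the proof is complete.
\end{proof}

For Lemma \ref{equ}(a), take $p^\sharp=q_3$, which lies in $\A_{1/13}$. At $\theta=\frac1{13}$, the derivatives of $G_0,G_1,G_2,G_3,-Y,-R$ at this point exceed $7,5,5,2,7,17$ times $10^{-4}$, respectively.

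\section{Case III: Any number of states}

For general $r$ we can show that both phases occur. The first bound groups the Fitch sets into three classes, modelled on the three two-state outcomes of \cite{gas}; see \cite{ste} for multi-state bounds on fixed trees.

\begin{proposition}\label{all}
Let $r\ge2$.
\begin{itemize}
\item[(i)] If $\lambda\ge(7+4\sqrt3)\mu$, then for all $t\ge0$,
\[
P_t\ge\tfrac13\Big(2-2\rho+\sqrt{1-14\rho+\rho^2}\Big)>0.6 .
\]
In particular, $P_t\to1$ as $\rho\to0$, uniformly in $t$ and $r$.
\item[(ii)] If $\theta\ge1/r$, then $P_t\to1/r$.
\end{itemize}
\end{proposition}
\begin{proof}
Combining $\{0\}$ with any set gives a set that contains $0$, and gives $\{0\}$ if the other set contains $0$. Hence
\[
a_1'\ge a_1(2G_0-a_1-1-\rho),\qquad G_0'\ge G_0^2+2a_1(1-G_0)-(1+\rho)G_0 .
\]
Let $x$ be the bound in (i). Both right sides vanish at $(a_1,G_0)=(x,(1+\rho+x)/2)$, and each is non-decreasing in the other variable. By Lemma \ref{bar}, $P_t\ge a_1\ge x$.

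For (ii), regard substitution as resampling the state uniformly at rate $r\theta$. The lineages that have never been resampled form a birth--death process with rates $1$ and $r\theta\ge1$, and this dies out almost surely. Given that it has died out by time $t$, the law of the leaf states is invariant under permutations of the states, so MP is correct with probability $1/r$.
\end{proof}

\section{Discussion}

We have shown that MP has a single critical ratio on Yule trees for three-state characters and for DNA, and that in both cases it is smaller than six. The transition differs in kind from the two-state one. With two states, it occurs where the uninformative equilibrium loses stability. With three or four, Lemma \ref{equ}(b) shows that a small signal near that equilibrium would decay at the critical ratio, yet the full signal supplied by the leaves survives. A linear stability calculation therefore gives the wrong threshold.

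The proof characterizes $c_r$ exactly through a polynomial system. A rough numerical solution suggests $c_3\approx4.7$ and $c_4\approx4.2$, but only the bounds in Theorem \ref{main} are proved.

Parts of the conjecture of \cite{gas} remain. We have not shown that a single critical ratio exists for $r\ge5$. Nor have we shown that $P_t$ is monotone in $t$, or that it converges when $r=4$ and $\rho<\frac3{13}$, although it stays above $\pi_4$ in that range.

\section{Appendix: Proof of Lemma \ref{inv} and Lemma \ref{equ}(b,c) for four states}

\begin{proof}[Proof of Lemma \ref{inv}]
We check the faces of $\Omega$. The faces $X_2=0$ and $X_3=0$ are immediate from (\ref{sig}).
\begin{itemize}
\item If $X_1=2X_2$, then $(X_1-2X_2)'=(2e_0-4b_1)X_1+2e_1(X_1-X_3)+e_0X_3\ge0$.

\item If $X_1=3X_3$, then
\[
(X_1-3X_3)'=X_1[\tfrac43e_0+2e_1-6b_2]+2X_2[e_0+e_1-6b_1].
\]
The first bracket is non-negative, and the two brackets sum to at least $\frac79(1-a_4-4b_1)-\frac43b_1\ge\frac29-\frac4{21}>0$. This suffices, as $0\le2X_2\le X_1$.

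\item If $a_4=\frac17$, then $a_4'\le0$, because
\[
2a_1b_3+6a_2b_2+6a_3b_1=8s_1s_3+6s_2^2-\tfrac32(X_1X_3+X_2^2)\le(1-a_4)^2/6 .
\]

\item If $s_3=\frac1{16}$, then $4s_1+6s_2\le\frac34$ and $X_3\le\frac1{12}$, so
\begin{align*}
s_3'&=s_3^2-s_3+2s_3a_4+6s_1s_2+\tfrac3{16}X_3^2-\tfrac34X_1X_2\\
&\le-\tfrac{15}{256}+\tfrac1{56}+\tfrac9{256}+\tfrac1{768}<0 .
\end{align*}

\item If $s_1=\frac2{17}$, then every term is non-negative in
\begin{align*}
s_1'={}&s_1(1-\tfrac{17}2s_1)+\tfrac32(2s_2+s_3-s_1)^2+s_3(s_1-\tfrac32s_3)\\
&+\tfrac3{16}X_1^2+\tfrac34X_2(X_1-X_3)+\tfrac38X_1X_3 .
\end{align*}

\item If $a_2=\frac17$, then $3a_3+a_4\le\frac47-\frac8{17}<\frac19$ and $2a_1b_1\le(4s_1)^2/6\le\frac8{147}$. So $a_2'\le-\frac6{49}+\frac2{63}+\frac2{729}+\frac8{147}<0$.

\item If $b_1=\frac17$, then $6b_2\le\frac37$. So $b_1-b_2\ge b_2$ and $2(b_1-b_2)\ge b_3$, and (\ref{b14}) gives $b_1'\le0$.

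\item If $b_2=\frac1{13}$, then $m=3X_2+3a_3+a_4+b_3\le\frac7{13}-\frac8{17}$, and $b_2'\le-\frac{12}{169}+\frac2{49}+\frac m6<0$.

\item If $b_2=b_1$, then
\[
(b_1-b_2)'=4b_1^2+6b_1(a_2+a_3)+2b_3(a_2-a_3)+\theta(X_1-2X_2)\ge0.
\]

\item If $b_3=b_1$, then $(b_1-b_3)'\ge2b_1X_2+\theta(X_1-3X_3)\ge0$.
\end{itemize}
Let $v=2b_1+b_2$ and $\Delta=X_1+2X_2+X_3$. By (\ref{sig}),
\begin{equation}\label{del}
\Delta'=(u-v-4\theta)\Delta+2vX_1+4b_1X_2\le(u+v-4\theta)\Delta .
\end{equation}
Since $u+v=\frac12(1+a_4-X_1+X_3)-s_2\le\frac47$, we have $\Delta\to0$ when $\theta>\frac17$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{equ}(b)]
With $X=0$, the equilibrium equations are $\Phi(s)=0$, where
\begin{align*}
\Phi_1&=s_1-7s_1^2-6s_1s_2-2s_1s_3+6s_2^2+6s_2s_3,\\
\Phi_2&=s_2(1-21s_2)+2(s_1-2s_2)^2+2(s_3-s_2)^2,\\
\Phi_3&=s_3-7s_3^2-8s_1s_3-12s_2s_3+6s_1s_2 .
\end{align*}
The second equation gives $s_2\ge\frac1{21}$, and $b_3'=0$ gives $s_3\ge6s_1s_2>\frac1{30}$. Let $s^\circ=(0.1205,0.0487,0.0418)$, for which $\|\Phi(s^\circ)\|_\infty<6\cdot10^{-5}$.

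As $\Phi$ is quadratic, $\Phi(s^\circ)=J(s^\circ-s)$, where $J$ is the Jacobian at $(s+s^\circ)/2$. This midpoint lies in $[0.119,0.132]\times[0.048,0.063]\times[0.037,0.053]$. On that box, each diagonal entry of $J$ is below $-1$, and the other entries in its row have absolute values summing to at most $\frac12$. Hence $\|s-s^\circ\|_\infty\le1.2\cdot10^{-4}$, and entrywise
\[
M\le\begin{pmatrix}0.908&1.042&0.339\\0.242&0.387&0.182\\0.098&0.484&0.205\end{pmatrix}.
\]
This matrix multiplies each entry of $(1,0.308,0.225)^T$ by less than $1.306$, and $1.306<1+4\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{equ}(c)]
The point is an equilibrium in $\Omega$ at $\theta=\frac2{21}$, and it has $a_1\le0.212$ by Step 2 in Section \ref{four}. Suppose that $X_1>0$. Put $E=X_2+X_3$ and $w=u-E/2=s_2+2s_3+a_4$. Then $E\le\frac56X_1=\frac{10}9(a_1-s_1)<0.11$, and
\begin{gather*}
0=w'=\tfrac18-\tfrac12w(1+w)-a_4(5s_1-\tfrac12-\tfrac38a_4)-s_2(6w-1)+Q,\\
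Q=-\tfrac18X_1^2-\tfrac32X_1E-\tfrac54X_2^2+\tfrac12X_2X_3+\tfrac14X_3^2 .
\end{gather*}
The last three terms of $Q$ sum to at most $\frac3{10}X_3^2\le\frac1{30}X_1^2$, so $Q\le-1.9E^2$. If $u\ge\frac3{13}$, then $w\ge\frac3{13}-\frac E2>\frac16$, and
\[
w'\le\tfrac18-\tfrac12w(1+w)-1.9E^2\le-0.017+0.366E-2E^2<0 .
\]
Therefore $u<\frac3{13}$, and $\gamma=4\theta-u$ exceeds $0.15$.

Put $\beta=2b_1\le\frac27$, $\xi=X_2/X_1$ and $d=E/X_1$. By (\ref{del}), and the last two rows of (\ref{sig}) with $e_1+e_2\ge u$,
\begin{gather*}
(\gamma+v)(1+\xi+d)=2v+2\beta\xi,\\
(1+\gamma)d\ge2v-\beta+2\beta\xi,\qquad(1+\gamma)\xi\ge\beta .
\end{gather*}
Eliminating $d$ and using $v\ge\beta$ gives
\[
(1+\gamma)(\gamma-v)+(\gamma+v)(2v-\beta)+\xi\,[(1+\gamma)(\gamma+v-2\beta)+2\beta(\gamma+\beta)]\le0 .
\]
The bracket is at least $\gamma+\gamma^2-(1-\gamma)\beta+2\beta^2>0$, so we may replace $\xi$ by $\beta/(1+\gamma)$. This yields
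\[
\gamma+\gamma^2-(1-\gamma)v+2v^2\le\frac{2\beta^2(1-\beta)}{1+\gamma}.
\]
Since $\gamma>0.15$, it follows that
\[
0.082+2(v-0.2125)^2-\tfrac{40}{23}\beta^2(1-\beta)<0 .
\]
This is false for $\beta\le\frac14$. For $\frac14\le\beta\le\frac27$, the equation $b_2'=0$ gives $b_2\ge2b_1^2\ge\frac1{32}$. The left side is then at least $0.082+2(\beta-0.18125)^2-\frac{40}{23}\beta^2(1-\beta)$, which decreases on this interval and exceeds $0.002$ at $\beta=\frac27$. This contradiction shows that $X=0$.
\end{proof}

\end{document}
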